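# A SUBQUADRATIC CRITICAL INDEX ALGORITHM FOR POLYNOMIALLY CONDITIONED SIMPLICIAL CONES OF BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

We study the exact solution of the nearest point problem on a simplicial cone with $n$ generators, given as a linear complementarity problem $(q,M)$. Suppose that the Gram matrix $M$ has condition number $\kappa$ and comes with a tree decomposition of width at most $\tau$, where $\tau\ge2$. We give a deterministic algorithm that solves the problem exactly in $n^{2-c/\log\tau}(\tau\log(n\kappa))^{O(1)}$ arithmetic operations, for an absolute constant $c>0$. A variant takes $O(n\kappa^3\tau^3\log^2 n\,\log(n\kappa))$ operations. Neither bound depends on the point being projected. For bounded treewidth, the work is therefore truly subquadratic when $\kappa$ is polynomial in $n$, and nearly linear when $\kappa$ is polylogarithmic.

*Key words:* Simplicial Cone, Nearest Point, Linear Complementarity Problem, Critical Index, Treewidth, Band Matrix.

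## 1. Introduction

Let $A$ be a nonsingular matrix of order $n\ge2$, and let $b\in\mathbb R^n$. Put $M=A^TA$ and $q=-A^Tb$. The point of the cone $\{Az:z\ge0\}$ nearest to $b$ is $Az^*$, where $z^*$ minimizes $f(z)=\frac12z^TMz+q^Tz$ over $z\ge0$. Equivalently, $z^*$ solves the linear complementarity problem $(q,M)$:

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$

Murty and Fathi [13] call $j$ a *critical index* if $z_j^*>0$. They observed that knowing one such index lowers the order of the problem, and that knowing all of them leaves a single system of linear equations. This raises the question of how cheaply a critical index can be found. In particular, can the cost per index be less than the cost of reading the problem?

We consider sparse cones. Join $i\ne j$ by an edge if $M_{ij}\ne0$, that is, if the corresponding generators are not orthogonal. The input consists of $q$, the nonzero entries of $M$, and a tree decomposition of this graph with $O(n)$ bags and width at most $\tau$, where $\tau\ge2$. Band matrices are the main example. They arise in nonnegative deconvolution and in obstacle problems on beams and thin strips. We count arithmetic operations and comparisons on real numbers, together with ordinary bookkeeping. Logarithms are to base 2.

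Exact methods are known for tridiagonal matrices [7, 9, 15]. For small treewidth, an *approximate* solution can be computed in nearly linear time per digit of accuracy. This was proved by Dong, Lee and Ye [8] for linear programs and extended to quadratic programs in [10]. General linear programming has recently been shown to be strongly polynomial, with a large exponent; see [12], which improves the first such algorithm, due to OpenAI.

An approximate solution does not immediately reveal the critical indices. Let $M$ be tridiagonal with diagonal entries $3$ and off-diagonal entries $-1$, and let $q=-e_1$. The condition number is below $5$ and every index is critical, yet $z^*_{j+1}\le z^*_j/2$. Rounding by magnitude thus needs $\Omega(n)$ digits. Alternatively, one can fix one variable after each approximate solve, in the manner of Tardos [17]. Both approaches give bounds at least quadratic in $n$. We know of no earlier subquadratic exact bound for arbitrary fixed treewidth.

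With $\kappa$ the condition number of $M$, we solve (1) exactly, for every real $q$, within either of the bounds

$$n^{2-c/\log\tau}\,(\tau\log(n\kappa))^{O(1)}, \tag{2}$$

$$O\big(n\,\kappa^3\tau^3\log^2n\,\log(n\kappa)\big). \tag{3}$$

The algorithm distinguishes two cases. If many components of the solution $(w,z)$ are large at the current scale, one approximate solve decides many indices. If few are large, we find them without looking at most of the problem.

The second case is the difficult one when $M$ is ill conditioned, because one wrong guess can produce violated constraints almost everywhere. Our main tool for it is a hierarchy of convex relaxations along the tree. Each contains every sufficiently sparse feasible point, and Carathéodory's theorem confines its solutions to a small part of the tree.

Section 2 describes the algorithm, and Section 3 proves (2) and (3).

## 2. The algorithm

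The algorithm maintains a partition of $\{1,\dots,n\}$ into sets $F$, $Z$ and $U$. The indices in $F$ are known to be critical, those in $Z$ are known to be noncritical, and those in $U$ are *undecided*. Initially all are undecided. Define

$$\bar M=M_{UU}-M_{UF}M_{FF}^{-1}M_{FU},\qquad \bar q=q_U-M_{UF}M_{FF}^{-1}q_F .$$

These are never formed explicitly.

We may assume that $I\preceq M\preceq\kappa I$ for a known integer $\kappa\ge2$. Indeed, by halving and doubling $M_{11}$ and testing definiteness, we can locate the extreme eigenvalues within a factor of two. This takes $O(\log\kappa)$ sparse Cholesky factorizations, after which we rescale $M$ and $q$. The resulting $\kappa$ is at most four times the condition number.

**Lemma 1.** *We have $I\preceq\bar M\preceq\kappa I$, and $z_U^*$ solves $(\bar q,\bar M)$. If $U=\emptyset$ or $\bar q=0$, then $z^*_F=-M_{FF}^{-1}q_F$ and the other components of $z^*$ vanish.*

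**Proof.** Imposing $z_Z=0$ and dropping $z_F\ge0$ does not change the minimizer of $f$. Minimizing over $z_F$ then leaves the problem $(\bar q,\bar M)$, whose solution is zero if $\bar q=0$. Principal submatrices and Schur complements preserve the eigenvalue bounds. ∎

This is the reduction of [13], applied repeatedly.

### 2.1. Definitions and notation

For $x\in\mathbb R^U$ write $w(x)=\bar Mx+\bar q$. Put $x^*=z_U^*$, $w^*=w(x^*)$ and

$$R=100\,n\kappa .$$

The *margin* of $j\in U$ is $x_j^*+w_j^*$. The current problem is *$(k,\delta)$-sparse* if at most $k$ margins exceed $\delta$.

Before each search for indices we divide $q$ and $z$ by a common positive scale, so that

$$\tfrac12\le\|\bar q\|\le1. \tag{4}$$

The scale is applied to stored quantities only when they are read or written. Since $x^{*T}\bar Mx^*=-\bar q^Tx^*$, we have $\|x^*\|\le1$. Since $\bar q=w^*-\bar Mx^*$, some margin is at least $1/(4\kappa\sqrt n)$. In particular,

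$$\text{some margin is at least }1/R. \tag{5}$$

We use the standard balancing theorem for tree decompositions [4]. In $O(n\tau\log n)$ operations, the given decomposition can be replaced by a rooted binary one with $O(n)$ nodes, depth at most $C_0\log n$, and bags $X_v$ of size at most $s=3\tau+3$. Here $C_0$ is an absolute constant. For a node $v$ define:

- $\partial v$, the set of indices that $X_v$ shares with its parent's bag (empty at the root);
- $J_v=X_v\setminus\partial v$, the set of indices *owned* by $v$;
- $I_v$, the set of indices owned by $v$ or its descendants.

Cholesky elimination from the leaves upward writes $M=\sum_vM_v$, where $M_v$ is positive semidefinite and vanishes outside $X_v\times X_v$. Let $Q_v$ be the sum of these matrices over the subtree of $v$. Then $0\preceq Q_v\preceq M$, and $Q_v$ agrees with $M$ in the rows $I_v$. Put

$$f_v(z)=\tfrac12z^TQ_vz+\sum_{j\in I_v}q_jz_j .$$

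We keep a *current vector* $x\in\mathbb R^U$, which is reset to zero between searches. Each node stores three quadratic functions of $y\in\mathbb R^{\partial v}$:

- $g_v(y)$, the minimum of $f_v$ subject to $z_{\partial v}=y$, $z=0$ on $Z\cap I_v$, and $z=x$ on $U\cap I_v$;
- $g'_v(y)$, the same minimum without the last condition;
- $\sigma_v(y)=\sum_{j\in U\cap I_v}(Mz+q)_j^2$, evaluated at the minimizer that defines $g_v(y)$.

Finally, $\hat z$ denotes the minimizer of $f$ subject to $z_U=x$ and $z_Z=0$. Thus $(M\hat z+q)_U=w(x)$.

### 2.2. Some results

**Lemma 2.** *The stored functions can be computed in $O(n\tau^3)$ operations. Thereafter:*

*(a) In $O(\tau^3\log n)$ operations we can change one entry of $x$, move one index out of $U$, or read one entry of $w(x)$. When $x=0$, the same work suffices to detect $\bar q=0$ or else to find a scale giving (4).*

*(b) Suppose that $w(x)$ is within distance $e$ of a vector with at most $k$ nonzero entries. Then, for any $\theta>0$, all entries with $|w_j(x)|\ge\theta$ can be listed in $O((1+k+e^2/\theta^2)\tau^3\log n)$ operations.*

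**Proof.** To obtain $g_v$, add the functions $g_u$ of the children to $\frac12z^TM_vz+\sum_{j\in J_v}q_jz_j$. Substitute the prescribed coordinates in $J_v$ and minimize over the others. The Hessian in those coordinates is a Schur complement of a principal submatrix of $M$, so it is positive definite. The function $g'_v$ is obtained in the same way.

For $j\in J_v$, the derivative of the above sum with respect to $z_j$ is $(Mz+q)_j$. Hence $\sigma_v$ is also computable from the children. All this takes $O(\tau^3)$ operations per node, and a change at one index affects one path to the root.

Given $\hat z_{\partial v}$, the same equations yield $\hat z_{X_v}$, the entries of $w(x)$ owned by $v$, and the sums of squares $\sigma_u(\hat z_{\partial u})$ of the children. An entry is therefore read by walking down one path.

For $x=0$, the root stores $\|\bar q\|^2$. If this is nonzero, walk downward, always choosing the largest of the contributions of the node itself and of its children. This finds an entry $\bar q_j$ with $|\bar q_j|\ge\|\bar q\|/n^{O(1)}$. Doubling $|\bar q_j|$ at most $O(\log n)$ times gives the scale.

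For (b), descend only into nodes whose sum of squares is at least $\theta^2$. The sets $I_v$ on one level are disjoint, so each level has at most $k+e^2/\theta^2$ such nodes. ∎

The next lemma is the only means by which indices are decided. Its conclusions are correct whether or not the problem is sparse.

**Lemma 3.** *Let $0<\varepsilon\le1/R$ and $k\ge1$, and let $x$ have $\nu$ nonzero entries. There is a test, taking $O((\nu+k)\tau^3\log n)$ operations, that either rejects or correctly decides a set of indices containing all those of margin at least $\varepsilon$. It does not reject if $\|x-x^*\|\le\varepsilon/R^3$ and the problem is $(k,\varepsilon/R^3)$-sparse.*

**Proof.** We use the usual residual bound [14]. Let $r=\min(x,w(x))$ componentwise, and let $d=x-x^*$. The vectors $x-r$ and $w(x)-r$ are nonnegative and complementary, as are $x^*$ and $w^*$. Hence $(d-r)^T(\bar Md-r)\le0$, which gives the first of the inequalities

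$$\|d\|\le2\kappa\|r\|,\qquad \|r\|\le2\kappa\|d\|. \tag{6}$$

The second follows from $\min(x^*,w^*)=0$.

Put $\theta=\varepsilon/R^2$. List the entries with $|w_j(x)|\ge\theta$, and reject if the search enters more than $k+1$ nodes on some level. Also reject if $|r_j|>\theta$ for an index that is listed or has $x_j\ne0$.

If there is no rejection, then $|r_j|\le\theta$ for every $j$. By (6), both $\|x-x^*\|$ and $\|w(x)-w^*\|$ are at most $2\kappa^2\sqrt n\,\theta\le\varepsilon/4$. Move $j$ to $F$ if $x_j>\varepsilon/2$, and to $Z$ if $w_j(x)>\varepsilon/2$. These decisions are correct and include every index of margin at least $\varepsilon$.

Under the final hypothesis, (6) gives $\|r\|\le\theta$. Moreover, $w(x)$ is within $(\kappa+\sqrt n)\varepsilon/R^3\le\theta$ of a vector with at most $k$ nonzero entries. So neither rejection occurs. ∎

For a well conditioned problem, a suitable $x$ can be found by a thresholded gradient method, in the spirit of [3].

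**Lemma 4.** *Let $0<\varepsilon\le1/R$, and let $k$ be a power of $4$. If the problem is $(k,\varepsilon/R^4)$-sparse, then $O(\kappa^3k\tau^3\log n\,\log(1/\varepsilon))$ operations produce a vector $x$ with $O(\kappa^2k)$ nonzero entries and $\|x-x^*\|\le\varepsilon/R^3$.*

**Proof.** Start with $x=0$ and $e=1$. We maintain $\|x-x^*\|\le e$. While $e>\varepsilon/R^3$, put

$$\theta=\frac{e}{8\kappa\sqrt k},\qquad p=x-\frac{w(x)}{\kappa}.$$

Let $x'_j=p_j$ if $p_j\ge\theta$, and $x'_j=0$ otherwise.

The positive part of $x^*-w^*/\kappa$ is $x^*$, so $\|p^+-x^*\|\le(1-1/\kappa)e$. Put $\delta=\varepsilon/R^4$. Thresholding adds at most $\theta$ to the error in each of the at most $k$ coordinates of margin above $\delta$. It adds at most $\delta$ in every other coordinate. Since $\sqrt n\,\delta\le e/(8\kappa)$,

$$\|x'-x^*\|\le(1-1/\kappa)e+\sqrt k\,\theta+\sqrt n\,\delta\le\big(1-1/(2\kappa)\big)e .$$

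Replace $x$ by $x'$ and $e$ by the right-hand side. There are $O(\kappa\log(1/\varepsilon))$ iterations.

The vector $x'$ is within $2e$ of a vector with at most $k$ nonzero entries, and its own nonzero entries are at least $\theta$. It therefore has at most $k+4e^2/\theta^2=O(\kappa^2k)$ of them.

To compute $x'$ we need $w(x)$ only on the support of $x$ and where $|w_j(x)|\ge\kappa\theta$. Now $w(x)$ is within $2\kappa e$ of a vector with at most $k$ nonzero entries. By Lemma 2, an iteration costs $O(\kappa^2k\tau^3\log n)$ operations. ∎

When many margins are large, we solve the whole problem approximately. The following lemma is a version of the results of [8, 10], based on the robust central path of [6]. We include a proof because we need it in deterministic form.

**Lemma 5.** *Let $Q$ be positive semidefinite, with graph contained in that of $M$. Let the entries of $Q$ and $c$ be bounded in absolute value by $\Gamma\ge2$, and let $0<\varepsilon<1$. Then $\frac12y^TQy+c^Ty$ can be minimized over $[-1,1]^n$, to within $\varepsilon$, in $O(n\tau^3\log^3n\,\log(n\Gamma/\varepsilon))$ operations.*

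**Proof.** For $t>0$ and $y$ inside the cube, put

$$h=Qy+c,\qquad d_j=1-y_j^2,\qquad \rho_j=td_jh_j+2y_j .$$

Suppose $\|\rho\|_\infty\le1/2$. If $|y_j|\le1/2$, then $|h_j|\le2/t$. Otherwise $h_j$ and $y_j$ have opposite signs and $d_j|h_j|\le5/(2t)$. In both cases $h_jy_j+|h_j|\le3/t$. By convexity, the value of $y$ is within $3n/t$ of the minimum.

Start with $y=0$ and $t=1/(8\Gamma)$, so that $\|\rho\|_\infty\le1/8$. Multiplying $t$ by $21/20$ leaves $\|\rho\|_\infty\le1/4$. It therefore suffices to restore $\|\rho\|_\infty\le1/8$, for fixed $t$, in $O(n\tau^3\log^3n)$ operations.

*The steps.* Let $p$ be the least even integer with $p\ge\log n$. Let $\alpha=\alpha_0/p$, where $\alpha_0$ is a sufficiently small absolute constant. The potential $\Phi=\sum_j\rho_j^p$ starts at most $2^{-p}$ and will decrease. Thus $\|\rho\|_\infty\le1/2$ throughout.

A bar denotes the value at the last *refresh* of an index. All indices are refreshed at the start. Before each step we ensure that

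$$|y_j-\bar y_j|\le\alpha\bar d_j,\qquad t\bar d_j|h_j-\bar h_j|\le\alpha . \tag{7}$$

These give $d_j=(1+O(\alpha))\bar d_j$ and $\rho_j=\bar\rho_j+O(\alpha)$. If $\|\bar\rho\|_\infty\le1/10$, we are done. Otherwise $a=\|\rho\|_\infty\ge1/12$. In that case put

$$r_j=\bar\rho_j^{\,p-1},\qquad \beta_j=2+2\bar y_j^2-2\bar y_j\bar\rho_j\in[1,5].$$

Choose $\lambda>0$ such that $\mu=\lambda\|r\|\in[\alpha/2,\alpha]$; this takes $O(p)$ doublings or halvings. Add to $y$ the solution $\Delta$ of

$$\big(tQ+\operatorname{diag}(\beta_j/\bar d_j^{\,2})\big)\Delta=-\lambda\,(r_j/\bar d_j)_j . \tag{8}$$

Write $\zeta_j=\Delta_j/\bar d_j$ and $\omega_j=t\bar d_j(Q\Delta)_j$. Then $\omega_j+\beta_j\zeta_j=-\lambda r_j$ and $\zeta^T\omega\ge0$. Hence $\|\zeta\|\le\mu$ and $\|\omega\|\le6\mu$, and $y$ stays inside the cube. Direct expansion shows that $\rho_j$ changes by $(1+O(\alpha))\omega_j+(\beta_j+O(\alpha))\zeta_j$. So $\rho$ changes by $-\lambda r$ plus a vector of norm $O(\alpha\mu)$.

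Let $\hat r_j=\rho_j^{p-1}$. The vector with entries $(|\rho_j|+O(\alpha))^{p-2}$ has norm $O(\|\hat r\|)$. Indeed, an entry with $|\rho_j|\ge a/4$ is $O(|\hat r_j|)$, and the other entries have total norm at most $\sqrt n\,(a/2)^{p-2}=O(a^{p-1})$. It follows that $\|r-\hat r\|=O(p\alpha)\|\hat r\|$. By Taylor's formula, the change in $\Phi$ is at most

$$-p\mu\|\hat r\|\,(1-O(p\alpha))+O(p^2\mu^2\|\hat r\|)\le-\tfrac12p\mu\|\hat r\| .$$

Here $p\mu\ge\alpha_0/2$ and $\|\hat r\|\ge\Phi/\sqrt n$. Since $\Phi\ge12^{-p}$ before every step, there are $O(p\sqrt n)$ steps, and their values $\mu$ sum to $O(\sqrt n)$.

*The implementation.* We apply the steps lazily. The restriction of $\Delta$ to $I_v$ is a linear function of $(\Delta_{\partial v},\lambda)$, and this function depends only on the barred values in $I_v$. As in Lemma 2, node $v$ stores its part of the elimination for (8). It also stores $\sum_{j\in I_v}(\zeta_j^2+\omega_j^2)$ as a quadratic form in $(\Delta_{\partial v},\lambda)$. Call the square root of this form the *size* at $v$. The quantities $\|r\|^2$ and $\|\bar\rho\|_\infty$ are maintained along the tree as well.

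Each node holds a pending sum of vectors $(\Delta_{\partial v},\lambda)$. *Pushing* the node applies that sum to the stored $y_j$ and $h_j$ for $j\in J_v$, passes the corresponding vectors to the children, and clears the sum. A push costs $O(\tau^3)$ operations. Let $D$ be the number of levels. A new step is added at the root, and then the following rules are applied until neither is applicable.

- Push any node whose pending sum has size above $\alpha/(2D)$.
- Refresh any index whose stored values violate (7) with $\alpha/2$ in place of $\alpha$. To do so, push every node on the path from the root to its owner, reset its barred values, and recompute the data on that path.

Afterwards (7) holds, by the triangle inequality.

A pending sum at $v$ consists of steps during which the barred values in $I_v$ did not change, and each step is pushed from $v$ at most once. By the Cauchy–Schwarz inequality, the sizes of one step at all nodes add up to $O(D\sqrt n\,\mu)$. Hence the first rule is used $O(D^2n/\alpha)$ times. Similarly, the second is used $O(n/\alpha)$ times, at a cost of $O(D\tau^3)$ each. A final sweep pushes all nodes. The total is $O(n\tau^3\log^3n)$. ∎

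The remaining lemmas prepare for the sparse, ill conditioned case. We first replace quadratic functions by polytopes, using the sawtooth construction of [18]; see also [2].

**Lemma 6.** *Let $\psi$ be a convex quadratic function of $d$ variables, with coefficients bounded in absolute value by $\Gamma\ge2$, and let $0<\eta<1$. In $(d+\log(\Gamma/\eta))^{O(1)}$ operations we can write down a bounded system of rational linear inequalities, of bit length $(d+\log(\Gamma/\eta))^{O(1)}$, whose solution set projects onto a polytope $E(\psi)\subseteq[-1,1]^d\times\mathbb R$ with these properties:*

*(a) $t\ge\psi(y)$ for every $(y,t)\in E(\psi)$;*

*(b) for every $y\in[-1,1]^d$ there is $(y,t)\in E(\psi)$ with $t\le\psi(y)+\eta$.*

**Proof.** Cholesky factorization with diagonal pivoting writes $\psi$ as an affine function plus $\sum_ia_i(l_i^Ty)^2$, where $0\le a_i\le\Gamma$ and $\|l_i\|_\infty\le1$. By bisection, round all coefficients to dyadic rationals in the same ranges, changing the function by at most $\eta/4$ on the cube. After an affine substitution in each square, it remains to approximate $u^2$ from above on $[0,1]$.

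Put $u_0=u$ and impose $0\le u_i\le\min(2u_{i-1},2-2u_{i-1})$ for $1\le i\le m$. Let $\chi(u)=u-u^2$. Then

$$\chi(u_{i-1})\ge\tfrac14\big(u_i+\chi(u_i)\big),$$

because equality holds when $u_i$ is at its upper bound, and $u+\chi(u)$ is increasing on $[0,1]$. Iterating gives $u-\sum_{i=1}^m4^{-i}u_i\ge u^2$. When every $u_i$ is at its upper bound, the excess is $4^{-m}\chi(u_m)\le4^{-m}$.

Take a sufficiently large $m=O(\log((d+1)\Gamma/\eta))$. Define $t$ to be $\eta/4$ plus the rounded function, with each square replaced by its linear expression. ∎

Let now $x=0$, and measure $z$ from $\hat z$ by writing $z=\hat z+\xi$, with $\xi_Z=0$. Then $f(z)-f(\hat z)$ equals

$$\phi(\xi)=\tfrac12\xi^TM\xi+\bar q^T\xi_U .$$

Let $\xi^*$ minimize $\phi$ subject to $\xi_Z=0$ and $\xi_U\ge0$, and put $\phi^*=\phi(\xi^*)$. We have $\xi_U^*=x^*$. Also $\|\xi^*\|\le1$, because $\xi^{*T}M\xi^*=-\bar q^Tx^*$. The gradient at $\xi^*$ is $0$ on $F$ and $w^*$ on $U$, so

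$$\phi(\xi)=\phi^*+w^{*T}\xi_U+\tfrac12(\xi-\xi^*)^TM(\xi-\xi^*)\qquad(\xi_Z=0). \tag{9}$$

Put $\phi_v(\xi)=\frac12\xi^TQ_v\xi+\sum_{j\in U\cap I_v}\bar q_j\xi_j$. Let $c_v(y)$ be its minimum subject to $\xi_{\partial v}=y$ and $\xi=0$ on $(Z\cup U)\cap I_v$. Let $c'_v(y)$ be the minimum when the coordinates in $U\cap I_v$ are free instead. Both functions are convex.

These functions are available from the stored data: subtract $g_v(\hat z_{\partial v})+\nabla g_v(\hat z_{\partial v})^Ty$ from $g_v(\hat z_{\partial v}+y)$ and from $g'_v(\hat z_{\partial v}+y)$, respectively. Their coefficients are $O(\kappa^2)$, since $\|Q_v\|\le\kappa$, $\|\bar q\|\le1$, and the block being eliminated has eigenvalues at least $1$.

Next we coarsen the tree. Fix an integer $\gamma\ge1$, put $B=2^\gamma$, and retain only the nodes whose depth is a multiple of $\gamma$. The resulting *coarse tree* has at most $B$ children per node and height $H\le C_0(\log n)/\gamma$. A coarse node $v$ keeps $I_v$ and $\partial v$. It now owns the at most $Bs$ indices of $I_v$ that lie in no set $I_u$ of a child $u$. The function

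$$\psi_v=\phi_v-\sum_{u\text{ child of }v}\phi_u$$

is a convex quadratic in the coordinates owned by $v$ and those in $\partial v$. For the rest of Section 2, nodes are coarse nodes.

Some nodes are *open*. The root is open, and so is the parent of every other open node. A node that is not open but has an open parent is a *frontier node*. A *local choice* at an open node $v$ is a point $(\xi,t_0)\in E(\psi_v)$ for which $\xi_j=0$ at the owned indices in $Z$ and $\xi_j\ge0$ at the owned indices in $U$.

For every open or frontier node $v$ and every integer *rank* $\ell\ge0$, we define a polytope $P(v,\ell)\subseteq\mathbb R^{\partial v}\times\mathbb R$.

1. $P(v,0)=E(c_v)$.
2. If $v$ is a frontier node and $\ell\ge1$, then $P(v,\ell)=E(c'_v)$.
3. Let $v$ be open and $\ell\ge1$. For each child $a$, form all points $(\xi_{\partial v},\,t_0+\sum_ut_u)$ such that $(\xi,t_0)$ is a local choice, $(\xi_{\partial a},t_a)\in P(a,\ell)$, and $(\xi_{\partial u},t_u)\in P(u,\ell-1)$ for all other children $u$. Then $P(v,\ell)$ is the convex hull of these points, taken over all $a$. If $v$ has no children, only the local choice is made.

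Thus one child keeps the rank and the others lose one unit. A similar rule underlies quasi-polynomial algorithms for parity games [16].

**Lemma 7.** *Let $L\ge1$ and $\Lambda=(2s+4)^HB^L$. Let $n_0$ be the number of nodes, and let $\eta$ be the accuracy used in Lemma 6. Put $t^*=\min P(\mathrm{root},L)$.*

*(a) Suppose that $\xi\in[-1,1]^n$, $\xi_Z=0$, $\xi_U\ge0$, and $\xi_U$ has fewer than $2^L$ nonzero entries. Then $t^*\le\phi(\xi)+n_0\eta$.*

*(b) There are a set $S$ of at most $\Lambda$ frontier nodes and a vector $\xi$ such that:*

- *$\xi_Z=0$ and $\phi(\xi)\le t^*$;*
- *$\xi_j\ge0$ for every $j\in U$ owned by an open node;*
- *$\xi=0$ on $U\cap I_u$ for every frontier node $u\notin S$.*

*(c) Such a set $S$ can be computed in time polynomial in $\Lambda$, $B$, $s$, $\log(R/\eta)$ and the number of open nodes.*

**Proof.** (a) We prove the following by induction. If $\xi$ has fewer than $2^\ell$ nonzero entries in $U\cap I_v$, then $P(v,\ell)$ contains a point $(\xi_{\partial v},t)$ with $t\le\phi_v(\xi)+n_v\eta$, where $n_v$ counts the nodes in the subtree of $v$.

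In cases 1 and 2 this follows from the definitions of $c_v$ and $c'_v$ and from Lemma 6(b). In case 3, let $a$ be a child whose set $U\cap I_a$ contains the most nonzero entries. Every other child has fewer than $2^{\ell-1}$. Apply the induction hypothesis to the children and Lemma 6(b) to $\psi_v$.

Taking $\xi=0$, with any choice of $a$, also shows that all the sets in the construction are nonempty.

(b) We show that every $(y,t)\in P(v,\ell)$ is realized by a vector on $I_v\cup\partial v$ that has $\xi_{\partial v}=y$ and $\phi_v(\xi)\le t$ and satisfies the stated sign and zero conditions in $I_v$. If $v$ has height at most $h$, the realization will use at most $(2s+4)^hB^\ell$ exceptional frontier nodes.

In cases 1 and 2, take the minimizer that defines $c_v(y)$ or $c'_v(y)$. It uses zero or one exceptional nodes, respectively.

In case 3, the polytope lies in dimension at most $s+1$. By Carathéodory's theorem, $(y,t)$ is a convex combination of at most $s+2$ of the generating points. Realize each of these by joining its local choice to realizations at the children. Then take the same convex combination of the resulting vectors. The sign conditions are preserved, and convexity gives $\phi_v(\xi)\le t$. The number of exceptional nodes is at most

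$$(s+2)\,(2s+4)^{h-1}\big(B^\ell+B\cdot B^{\ell-1}\big)=(2s+4)^hB^\ell .$$

(c) We use Balas's formulation [1]. Suppose that nonempty polytopes are given as projections onto $p$ of bounded systems $G_a(p,u)\le e_a$. The convex hull of their union is the projection of the bounded system

$$p=\sum_ap_a,\qquad G_a(p_a,u_a)\le\lambda_ae_a,\qquad \lambda\ge0,\qquad \sum_a\lambda_a=1 .$$

Apply this recursively. On passing from a copy of a node to a given child, there is one copy with the same rank, and there are fewer than $B$ copies with a lower rank. The rank falls at most $L$ times. So each open or frontier node has at most $2^HB^L\le\Lambda$ copies.

Each copy contributes a system of bit length polynomial in $B$, $s$ and $\log(R/\eta)$. The required quadratic functions are read by walking down through the open nodes, as in Lemma 2. Thus $t^*$ is the value of a rational linear program of the stated size. An exact optimal solution can be found in time polynomial in that size [11].

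At any copy with positive weight, division by the positive multipliers $\lambda_a$ exhibits generating points, together with feasible solutions of the children's systems. Reduce these points to at most $s+2$ by Gaussian elimination, and continue downward from the points retained. This carries out the construction in (b). The coordinates of the retained points are ratios of entries of the one optimal solution, so their lengths do not grow with the depth. ∎

### 2.3. Routine for selecting critical indices

The routine has parameters $\gamma$ and $L$, which are chosen in Section 3. Put

$$k=2^L-1,\qquad \delta=R^{-9},\qquad \eta=\delta/n_0 .$$

*Initial step:* Set $x=0$. If $U=\emptyset$ or $\bar q=0$, compute $z^*$ by Lemma 1 and terminate the algorithm. Otherwise choose a scale giving (4), and let only the root be open.

*Step 1:* Repeat the following round $k(H+1)+1$ times: compute a set $S$ as in Lemma 7, and open all its nodes.

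*Step 2:* Solve one more linear program. Its variables are a local choice at every open node and a point of $E(c_u)$ at every frontier node $u$, all agreeing on shared coordinates. Its objective is the sum of their last coordinates. Let $W$ be the set of undecided indices owned by open nodes. Let $x$ agree with the optimal solution on $W$ and vanish on $U\setminus W$.

*Step 3:* Apply the test of Lemma 3 to $x$, with parameters $k$ and $\varepsilon=1/R$. If it does not reject, end the routine.

*Step 4:* Use Lemma 5 to minimize $\phi$, to within $R^{-24}/2$, over the box given by $\xi_Z=0$, $0\le\xi_U\le1$ and $-1\le\xi_F\le1$. Apply the test of Lemma 3 to $x=\xi_U$, with $n$ in place of $k$ and with $\varepsilon=\delta$.

### 2.4. Discussion

**Lemma 8.** *If the problem is $(k,\delta)$-sparse, the test in Step 3 does not reject.*

**Proof.** Call a node $v$ *large* if $I_v$ contains an undecided index of margin above $\delta$. There are at most $k(H+1)$ large nodes, and a node is opened at most once. Hence, in some round of Step 1, the set $S$ contains no large node. Consider that round, and let $\xi$ be the vector of Lemma 7(b).

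Obtain $\xi^\circ$ from $\xi^*$ by setting to zero the entries in $U$ that are at most $\delta$. At most $k<2^L$ nonzero entries remain in $U$. By complementarity, $w^{*T}\xi^\circ_U=0$, so (9) gives $\phi(\xi^\circ)\le\phi^*+\kappa n\delta^2/2\le\phi^*+\delta$. By Lemma 7,

$$\phi(\xi)\le\phi^*+2\delta .$$

Put $d=\|\xi-\xi^*\|$. Negative entries of $\xi_U$ occur only in sets $I_u$ with $u\in S$, where $w_j^*\le\delta$. These entries have total norm at most $d$, because $\xi_U^*\ge0$. Therefore $w^{*T}\xi_U\ge-\delta\sqrt n\,d$, and (9) yields

$$\tfrac12d^2\le2\delta+\delta\sqrt n\,d .$$

It follows that $d\le2\sqrt\delta+2\delta\sqrt n\le3\sqrt\delta$.

Now let $j\in U$ not be owned by an open node. Either $j\in I_u$ for some $u\in S$, and then $x_j^*\le\delta$, or else $\xi_j=0$. The entries of $x^*$ at all such indices thus have norm at most $\sqrt n\,\delta+d\le4\sqrt\delta$. Later rounds only open more nodes, so in Step 2

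$$\|x^*_{U\setminus W}\|\le4\sqrt\delta .$$

By (9), setting these entries of $\xi^*$ to zero gives a point of value at most $\phi^*+8\kappa\delta$. By Lemma 6(b), the linear program of Step 2 has value at most $\phi^*+9\kappa\delta$.

Extend its optimal solution by the minimizers that define the functions $c_u$. This gives a vector $\xi'$ with $\xi'_Z=0$ and $\xi'_U=x\ge0$. By Lemma 6(a), $\phi(\xi')\le\phi^*+9\kappa\delta$. One more application of (9) gives

$$\|x-x^*\|^2\le18\kappa\delta\le R^{-8}.$$

The hypotheses of the last sentence of Lemma 3 therefore hold with $\varepsilon=1/R$. ∎

If Step 3 does not reject, it decides at least one index, by (5).

If it rejects, Lemma 8 shows that more than $k$ margins exceed $\delta$. The box in Step 4 contains $\xi^*$, so (9) gives $\|x-x^*\|\le R^{-12}=\delta/R^3$ in that step. Every problem is $(n,\delta/R^3)$-sparse. The test in Step 4 therefore does not reject, and it decides more than $k$ indices.

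All decisions are correct by Lemma 3. Hence at most $n+1$ calls of the routine solve (1).

## 3. Operation counts

In both theorems, $M$ is symmetric positive definite with condition number at most $\kappa$. It is given with a tree decomposition having $O(n)$ bags and width at most $\tau$, where $\tau\ge2$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $q\in\mathbb R^n$, problem (1) can be solved exactly and deterministically in*

$$n^{2-c/\log\tau}\,(\tau\log(n\kappa))^{O(1)}$$

*operations.*

**Proof.** We have $k(H+1)\le2^L2^H\le\Lambda$, so a call of the routine opens $O(\Lambda^2)$ nodes. Also $\log(R/\eta)=O(\log R)$. By Lemmas 2, 3 and 7, a call that does not terminate the algorithm costs, apart from Step 4,

$$O\big((\Lambda Bs\log R)^{C_1}\big)$$

operations. Here $C_1\ge1$ is an absolute constant, independent of $\gamma$ and $L$. Choose

$$\gamma=\big\lceil4C_0C_1\log(2s+4)\big\rceil,\qquad L=\Big\lceil\frac{\log n}{4C_1\gamma}\Big\rceil+1 .$$

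Then $\gamma=O(\log\tau)$ and $B=\tau^{O(1)}$. Moreover,

$$(2s+4)^H\le n^{1/(4C_1)},\qquad B^L\le B^2n^{1/(4C_1)},\qquad k\ge n^{1/(4C_1\gamma)} .$$

Thus a call costs $n^{1/2}(\tau\log R)^{O(1)}$ operations outside Step 4. Summed over all calls, this is $n^{3/2}(\tau\log R)^{O(1)}$.

Step 4 decides more than $k$ indices each time, so it is executed at most $n/k$ times. After the box is mapped onto the cube, its data are $O(R)$ in absolute value, by (4). By Lemmas 2, 3 and 5, each execution costs $O(n\tau^3\log^3n\,\log R)$. The total for Step 4 is

$$O\big(n^{2-1/(4C_1\gamma)}\,\tau^3\log^3n\,\log R\big).$$

The preprocessing and the final linear system cost $O(n\tau^3\log R)$. Since $\gamma=O(\log\tau)$ and $\log R=O(\log(n\kappa))$, the theorem follows. ∎

**Theorem 2.** *For every $q\in\mathbb R^n$, problem (1) can be solved exactly and deterministically in $O(n\kappa^3\tau^3\log^2n\,\log(n\kappa))$ operations.*

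**Proof.** Replace Steps 1–4 by the following search. For $i=0,1,2,\dots$, put $k_i=4^i$ and $\varepsilon_i=R^{-1-4i}$. Run the method of Lemma 4 and then the test of Lemma 3 with these parameters. Count it as a rejection if the work exceeds the bounds that those lemmas give for a $(k_i,\varepsilon_{i+1})$-sparse problem. Stop at the first $i$ without a rejection.

A rejection at stage $i$ proves that more than $4^i$ margins exceed $\varepsilon_{i+1}$. The search therefore stops at some $i=O(\log n)$, and it then decides every index of margin at least $\varepsilon_i$. There are at least $4^{i-1}$ such indices: for $i\ge1$ by the preceding rejection, and for $i=0$ by (5).

All stages up to $i$ together cost $O(\kappa^34^i\tau^3(i+1)\log n\,\log R)$ operations. This is $O(\kappa^3\tau^3\log^2n\,\log R)$ per decided index, and each index is decided at most once. ∎

For fixed $\tau$, Theorem 1 gives $O(n^{2-c'})$ operations, for some $c'>0$ depending only on $\tau$, whenever $\log\kappa=n^{o(1)}$. Under these assumptions the amortized cost of deciding an index is sublinear in $n$, which answers the question of Section 1.

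These results have limits. The constant $c$ is small and has not been optimized. Both bounds depend on $\kappa$, and both count arithmetic operations rather than bit operations. We report no experiments and make no claim of practical speed. We have not proved a nearly linear bound for all cones of bounded treewidth and polynomial condition number, and we leave that question open.
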